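# A Wilks inequality for least absolute deviation regression with symmetric errors, and the penalty needed for kick-off selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a penalty least absolute deviation (LAD) model selection needs when the design is fixed and the number $k$ of coefficients is large. Let $h$ be the largest leverage, and let the errors be i.i.d. with a symmetric, continuous, positive density. No moment is assumed. For every design with $h\le(\log n)^{-5}$, we show that omitting $q$ irrelevant predictors raises the sum of absolute residuals by at most a multiple of $q\log n+\sqrt{qkh}\,\log^3n$, with high probability. The dimension may be as large as $n/\log^5n$. Replicated factorial designs show that the order $\sqrt{qkh}$ cannot be improved. Up to logarithmic factors, $1+\sqrt{kh}$ is therefore the smallest penalty that makes the LAD kick-off method consistent on all these designs, given a scale estimate bounded above and below and sufficiently strong signals. The required signal, measured in standard errors, has the same order. If the errors also have finite variance, a penalty of order $\sqrt{n\log n}$ excludes the irrelevant predictors for every design, and this order is necessary when $k/n=1/3$.

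Keywords: least absolute deviation, model selection, Wilks phenomenon, leverage, kick-off algorithm

## 1. Introduction

Consider the linear regression model

$$y=X\beta+\varepsilon, \tag{1.1}$$

where $X$ is a fixed $n\times k$ matrix of rank $k$ and the errors are independent with distribution function $F$ and density $f$. Let $W$ be the column space of $X$, let $\mu=X\beta$, and let $h$ be the largest diagonal entry of $X(X'X)^{-1}X'$. A reduced model is a subspace $V\subset W$ of dimension $p=k-q$. The LAD method compares the two models through

$$\Delta=\min_{v\in V}\|y-v\|_1-\min_{v\in W}\|y-v\|_1 .$$

For fixed $k$ and $\mu\in V$, the statistic $2\Delta/\tau$ is asymptotically $\chi^2_q$, where $\tau=1/\{2f(0)\}$ (Koenker and Bassett, 1982).

Shende and Kashid (2019) used this limit to prove the consistency, for fixed $k$, of the criterion

$$CR_p=\frac{2}{\hat\tau}\Big(1-\frac{k-p}{n}\Big)\Delta+C_n(p). \tag{1.2}$$

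We take $C_n(p)=p\lambda_n$. For large $k$ they proposed an LAD version of the kick-off method (Rao and Wu, 1989), which omits one predictor at a time from the full model. Their theory accepts any $\lambda_n\to\infty$ with $\lambda_n=o(n)$. Their simulations of this method have $k/n$ between $1/5$ and $1/2$, include Cauchy errors, and show marked differences between $\lambda_n=\log n$ and $\lambda_n=\sqrt n$. This raises the question of which penalties are safe for a fixed design with many predictors.

For least squares with normal errors the answer is simple, because the null statistic is chi-square for every design. Bai *et al.* (2023) treat non-normal errors. For LAD, the classical expansions need roughly $k^3=o(n)$ (Welsh, 1989; He and Shao, 2000), and the criterion of Lee *et al.* (2014) is designed for sparse true models. Larger dimensions have been reached for smooth losses (Mammen, 1989; Lei *et al.*, 2018; Sur *et al.*, 2019) and for the special designs of panel quantile regression (Arellano *et al.*, 2026; Chiang and Wu, 2026).

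The closest work is that of Boucheron and Massart (2011), who prove concentration of the total reduction in loss from the true parameter to the fitted one. Chardon *et al.* (2026) study this total in logistic regression. It is of order $k$, so using it to bound $\Delta$ leads to a penalty of order $k$.

We show that, for symmetric errors and designs with $h\le(\log n)^{-5}$, the worst-case size of $\Delta$ for one irrelevant predictor is

$$1+\sqrt{kh}$$

up to logarithmic factors. For balanced designs this is $1+k/\sqrt n$. The product $kh$ goes back to Huber (1973), who considered it as a quantity that should tend to zero. Here it may be almost as large as $n$. To our knowledge, no bound of this order was available in that range. One consequence is that $\lambda_n=\sqrt n$ is large enough for every design in the class. In contrast, $\lambda_n=\log n$ can retain almost all irrelevant predictors in an orthogonal design with normal errors.

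Section 2 proves the inequality. Section 3 gives the lower bounds. Section 4 applies both to model selection, and Section 5 discusses the assumptions.

## 2. Proposed inequality

Write $L=\log n$, let $\|\cdot\|$ be the Euclidean norm, and put

$$\Lambda=L+L^3\sqrt{kh}.$$

**Condition 1.** *The errors are i.i.d. with a density $f$ that is symmetric, continuous and everywhere positive.*

This includes the normal, contaminated normal, Laplace, $t$, slash and Cauchy distributions.

**Condition 2.** *$h\le L^{-5}$.*

In this section $c$ and $C$ are positive constants that depend only on $f_0=\min_{|u|\le2}f(u)$, and $n$ exceeds a constant that depends only on $f_0$. The design enters only through $k$ and the inequality

$$v_i^2\le h\|v\|^2,\qquad v\in W. \tag{2.1}$$

For a closed convex set $A$, let $d_A(y)=\min_{v\in A}\|y-v\|_1$. We first study LAD fits confined to the symmetric convex set

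$$K=\{v\in W:\ \|v\|\le r,\ \Psi(v)\le Q\},\qquad \Psi(v)=\sum_i(|v_i|-1)_+^2 . \tag{2.2}$$

The next proposition is the main step. It shows that a difference of two minima fluctuates on a scale set by its own mean and by $Q$, which may be as small as $hr^2$. The Brownian argument for concentration is classical (Cirel'son *et al.*, 1976), and averaging a gradient before squaring it is the usual source of superconcentration (Chatterjee, 2014). The ingredients specific to LAD are (2.4) and (2.5).

**Proposition 1.** *Assume Condition 1, $1\le r\le n$ and $Q\ge hr^2$. Let $A,S\subset K$ be nonempty, compact and convex, with $S=-S$ and $(A-A)/2\subset S$. Put $G=d_A-d_S$ and $m=E\,G(\varepsilon)$. Then $m\ge0$, and the following hold.*

*(a) For every $a>0$,*
$$\Pr(|G(\varepsilon)-m|>a)\le C\exp\Big(-\frac{ca^2}{QL+m+a}\Big).$$

*(b) $m\ge c\min_{v\in A}\|v\|^2-CQ$.*

*(c) If $\sigma\ge1$ and there are $N$ coordinates $i$ such that $|v_i|\ge\sigma/2$ for all $v\in A$, then $m\ge c\sigma N$.*

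**Proof:** *Step 1: dependence on one response.* Let $v^A(y)$ be the minimizer of $\|y-v\|_1$ over $A$ that has least Euclidean norm. It is the limit, as $\eta\downarrow0$, of the unique minimizer of $\|y-v\|_1+\eta\|v\|^2$. Hence it is Borel, and $v^S$ is an odd function.

Fix all responses except $y_i$. Minimizing the penalized objective subject to $v_i=z$ gives $|y_i-z|+\chi(z)$, where $\chi$ is strictly convex on a compact interval and does not involve $y_i$. The best $z$ is the point nearest to $y_i$ in the interval between the minimizers of $\chi(z)+z$ and $\chi(z)-z$. This form survives the limit. So there is an interval $I_i^A\subset[-r,r]$, depending only on the other responses, such that $v_i^A$ is the point of $I_i^A$ nearest to $y_i$.

The convex function $d_A$ has a gradient $\psi^A$ at almost every $y$. At such a point,

$$\psi^A\in\partial\|\cdot\|_1(y-v^A),\qquad \langle\psi^A,v-v^A\rangle\le0\quad(v\in A). \tag{2.3}$$

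Both facts follow from $d_A(y')\ge d_A(y)+\langle\psi^A,y'-y\rangle$. For the first use $d_A(y')\le\|y'-v^A\|_1$, and for the second take $y'=y+v-v^A$.

In particular $|\psi_i^A|\le1$, with $\psi_i^A=1$ above $I_i^A$ and $\psi_i^A=-1$ below it. Let $\Gamma_i$ be the open gap between $I_i^A$ and $I_i^S$, which is empty if they meet. Then

$$|\partial_iG(y)|\le2\cdot\mathbf 1\{y_i\in I_i^A\cup I_i^S\cup\Gamma_i\}.$$

*Step 2: reflection.* Put $b_i=|y_i-v_i^A|-\psi_i^S(y_i-v_i^A)\ge0$. When $y_i\in\Gamma_i$, we have $b_i=2\operatorname{dist}(y_i,I_i^A)$. By (2.3),

$$\sum_ib_i=G(y)+\langle\psi^S,v^A-v^S\rangle .$$

The same identity holds for $-A$, with nonnegative left side and with $G(y)$ replaced by $d_{-A}(y)-d_S(y)=G(-y)$. Add the two identities. Since $(v^A+v^{-A})/2\in S$, (2.3) gives

$$0\le\sum_ib_i\le G(y)+G(-y). \tag{2.4}$$

The function $G$ is bounded, and $E\,G(-\varepsilon)=m$ by symmetry. Thus $m\ge0$.

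*Step 3: the averaged gradient.* Let $Z(s)$, $0\le s\le1$, be a standard Brownian motion in $\mathbb R^n$. Write $\varepsilon_i=t(Z_i(1))$, where $t=F^{-1}\circ\Phi$, and $\Phi,\phi$ are the standard normal distribution function and density. The map $t$ is an odd $C^1$ diffeomorphism. The function $g(z)=G(t(z_1),\dots,t(z_n))$ is Lipschitz, because $\partial_iG=0$ for $|y_i|>r$.

Let $E_s$ denote expectation given the path up to time $s<1$. Write $Z(1)=Z(s)+\omega\zeta$, where $\omega=\sqrt{1-s}$ and $\zeta$ is standard normal. For a set $D\subset\mathbb R$ depending only on the errors other than $\varepsilon_i$, define

$$\nu_i(D)=E_s\big[t'(Z_i(1))\mathbf 1\{\varepsilon_i\in D\}\big]=E_s\int_D\kappa_i(u)\,du,$$

where

$$\kappa_i(u)=\frac1\omega\,\phi\Big(\frac{t^{-1}(u)-Z_i(s)}{\omega}\Big)\le\frac1\omega .$$

By Step 1, $|E_s\partial_ig|\le2\{\nu_i(I_i^A)+\nu_i(I_i^S)+\nu_i(\Gamma_i)\}$. We bound the intervals, the outer part of the gap and the central part of the gap in turn.

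Gaussian integration by parts gives $\nu_i(I_i^A)=E_s[\zeta_iv_i^A]/\omega$. The vector $E_s[\zeta_iv^A]$ belongs to $W$. Therefore (2.1) and Bessel's inequality give

$$\sum_i\nu_i(I_i^A)^2\le\frac h{\omega^2}\sum_i\big\|E_s[\zeta_iv^A]\big\|^2\le\frac h{\omega^2}E_s\|v^A\|^2\le\frac Q{\omega^2}. \tag{2.5}$$

The same holds for $S$.

The gap lies between $v_i^A$ and $v_i^S$. Its part outside $[-1,1]$ thus has length at most $(|v_i^A|-1)_++(|v_i^S|-1)_+$, so

$$\sum_i\nu_i(\Gamma_i\setminus[-1,1])^2\le4Q/\omega^2. \tag{2.6}$$

Let $\Gamma_i^0=\Gamma_i\cap[-1,1]$ and $\alpha_i=\int_{\Gamma_i^0}\kappa_i$. Since $\kappa_i\le1/\omega$ and the gap lies on one side of $I_i^A$,

$$\int_{\Gamma_i^0}2\operatorname{dist}(u,I_i^A)\,\kappa_i(u)\,du\ge\omega\alpha_i^2 .$$

The conditional density of $\varepsilon_i$ is $\kappa_if/(\phi\circ t^{-1})$, which is at least $f_0\kappa_i$ on $[-1,1]$. Hence $E_sb_i\ge f_0\omega E_s\alpha_i^2\ge f_0\omega\,\nu_i(\Gamma_i^0)^2$. Put $Y_s=E_sG(\varepsilon)$ and $\tilde Y_s=E_sG(-\varepsilon)$. By (2.4),

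$$\sum_i\nu_i(\Gamma_i^0)^2\le\frac{Y_s+\tilde Y_s}{f_0\,\omega}. \tag{2.7}$$

*Step 4: concentration.* Both $Y$ and $\tilde Y$ are continuous martingales starting at $m$. Itô's formula gives $dY_s=\langle E_s\nabla g,dZ(s)\rangle$. By (2.5)–(2.7),

$$\frac{d\langle Y\rangle_s}{ds}\le C\Big(\frac Q{1-s}+\frac{Y_s+\tilde Y_s}{\sqrt{1-s}}\Big).$$

Replacing $A$ by $-A$ gives the same bound for $\tilde Y$.

Stop both martingales at $s_1=1-n^{-8}$, or earlier if either reaches distance $a$ from $m$. Their quadratic variations are then at most $C(QL+m+a)$. The exponential inequality for continuous martingales yields

$$\Pr(|Y_{s_1}-m|>a)\le4\exp\{-ca^2/(QL+m+a)\}. \tag{2.8}$$

To handle the remaining time, let $\varepsilon'$ be a conditionally independent copy of $\varepsilon$ given the path up to $s_1$. Let a bar denote truncation to $[-r,r]$. Any fixed number lies between $t^{-1}(\varepsilon_i)$ and $t^{-1}(\varepsilon_i')$ with probability at most $Cn^{-4}$. So $E|\bar\varepsilon_i-\bar\varepsilon_i'|\le Crn^{-4}$. It follows that

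$$J=\#\{i:|\bar\varepsilon_i-\bar\varepsilon_i'|>1/n\}$$

is binomial with mean at most one, and $(EJ^\gamma)^{1/\gamma}\le C\gamma$ for $\gamma\ge1$.

For $v\in K$, replacing $\varepsilon_i$ by $\varepsilon_i'$ changes $|\varepsilon_i-v_i|-|\varepsilon_i|$ by at most $2\min(|v_i|,|\bar\varepsilon_i-\bar\varepsilon_i'|)$. Since $\Psi(v)\le Q$,

$$|G(\varepsilon)-G(\varepsilon')|\le4\big(1+J+\sqrt{JQ}\big).$$

By Jensen's inequality, $(E|G(\varepsilon)-Y_{s_1}|^\gamma)^{1/\gamma}\le C(\gamma+\sqrt{\gamma Q})$ for $\gamma\ge2$. Therefore

$$\Pr(|G(\varepsilon)-Y_{s_1}|>a)\le C\exp\{-ca^2/(Q+a)\}.$$

Together with (2.8), this proves (a).

*Step 5: lower bounds for the mean.* Take $s=0$ in Step 3. On $[-1,1]$ we have $f_0\le F\le1-f_0$, so $\kappa_i\ge c$ there. The segment from $v_i^A$ to $v_i^S$ is contained in $I_i^A\cup\Gamma_i\cup I_i^S$. Splitting it at $\pm1$ gives

$$E|v_i^A-v_i^S|\le C\{\nu_i(I_i^A)+\nu_i(I_i^S)+\nu_i(\Gamma_i^0)\}+E(|v_i^A|-1)_++E(|v_i^S|-1)_+ .$$

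By (2.5) and (2.7), $\|Ev^A-Ev^S\|^2\le C(Q+m)$. Now $Ev^S=0$ by symmetry and $Ev^A\in A$ by convexity. This proves (b).

For (c), use $(v^A+v^{-A})/2\in S$ to obtain

$$G(\varepsilon)+G(-\varepsilon)\ge\sum_i\big(|\varepsilon_i-v_i^A|+|\varepsilon_i-v_i^{-A}|-|2\varepsilon_i-v_i^A-v_i^{-A}|\big).$$

Every term is nonnegative. At each of the $N$ given coordinates, the sign of $v_i$ is constant on the convex set $A$, so $v_i^A$ and $v_i^{-A}$ have opposite signs. That term is then at least $2(\sigma/2-|\varepsilon_i|)_+$, whose mean is at least $f_0\sigma/4$. □

We next show that the restriction to $K$ is inactive. Put $\ell(v)=\|\varepsilon-v\|_1-\|\varepsilon\|_1$, and let $\partial K$ be the boundary of $K$ in $W$.

**Proposition 2.** *Assume Conditions 1 and 2. There are constants $C_1,C_2$, depending only on $f_0$, such that for $r^2=C_1(k+L)$ and $Q=C_2\Lambda^2/L^2$, Proposition 1 applies and*

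$$\Pr\Big(\min_{\partial K}\ell\ge\min_K\ell+c\Lambda\Big)\ge1-n^{-3}.$$

**Proof:** We choose $C_1$ large, and then $C_2/C_1$ large. By Condition 2,

$$hL^4(k+L)\le1+khL^4\le\Lambda^2/L^2\le2(k+L)/L,\qquad \Lambda\le2(k+L).$$

Hence, for large $n$, we have $1\le r\le n$ and

$$hr^2\le\frac{C_1}{C_2}\,\frac Q{L^4},\qquad Q\le\frac{r^2}4 . \tag{2.9}$$

A point of $\partial K$ has $\|v\|=r$ or $\Psi(v)=Q$.

*Points with $\|v\|=r$.* By symmetry and (2.9),

$$E\ell(v)=\sum_i\int_0^{|v_i|}\Pr(|\varepsilon_i|\le u)\,du\ge f_0\sum_i\min(v_i^2,1)\ge f_0(r-\sqrt Q)^2\ge f_0r^2/4 .$$

Let $\xi$ be a vector of independent random signs and $P_W$ the projection onto $W$. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give

$$\Big(E\sup_K|\ell-E\ell|^\gamma\Big)^{1/\gamma}\le4r\,(E\|P_W\xi\|^\gamma)^{1/\gamma}\le Cr(\sqrt k+\sqrt\gamma).$$

Take $\gamma=4L$ and $C_1$ large. With probability at least $1-n^{-4}$, all these points have $\ell(v)\ge f_0r^2/8\ge c\Lambda$, whereas $\min_K\ell\le\ell(0)=0$.

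*Points with $\Psi(v)=Q$.* By (2.1), all coordinates have size at most $\sqrt h\,r$. Let $\sigma$ range over the numbers $1,2,4,\dots$ that do not exceed $\sqrt h\,r$. There are at most $2L$ of them. With $N_\sigma(v)=\#\{i:|v_i|\ge\sigma\}$, we have $\Psi(v)\le\sum_\sigma4\sigma^2N_\sigma(v)$. So for some $\sigma$,

$$N_\sigma(v)\ge\frac Q{8L\sigma^2}. \tag{2.10}$$

We use the dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3). For any norm $\|\cdot\|_*$ on a Euclidean space, the Euclidean ball of radius $r$ is covered by at most $\exp\{C(rE\|\zeta\|_*/a)^2\}$ balls of $\|\cdot\|_*$-radius $a$, where $\zeta$ is standard normal on that space. On $W$ we have $E\|\zeta\|_\infty\le C\sqrt{hL}$. Thus $K$ is covered by at most $\exp(Chr^2L/\sigma^2)$ sets of the form

$$A=\{v\in K:\|v-z\|_\infty\le\sigma/4\}.$$

Keep those that contain a point satisfying (2.10). This collection is deterministic. For each member, Proposition 1(c) with $S=K$ gives $m\ge cQ/(L\sigma)$. Proposition 1(a) with $a=m/2$ then gives

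$$\Pr\Big(\min_A\ell-\min_K\ell<m/2\Big)\le C\exp\Big(-\frac{cQ}{L^3\sigma^2}\Big).$$

By (2.9), the logarithm of the number of sets is at most $C(C_1/C_2)Q/(L^3\sigma^2)$. Also $Q/(L^3\sigma^2)\ge(C_2/C_1)L$. For large $C_2/C_1$, the union bound over all sets and scales is at most $n^{-4}$. Outside this event, every point with $\Psi(v)=Q$ satisfies

$$\ell(v)-\min_K\ell\ge\frac{cQ}{L\sqrt h\,r}\ge cL\sqrt Q\ge c\Lambda .\qquad\square$$

**Theorem 1. (Wilks Inequality)** *Assume Conditions 1 and 2, and let $V\subset W$ have codimension $q\ge1$. With probability at least $1-n^{-2}$, the following hold.*

*(i) If $\mu\in V$, then*
$$\Delta\le C\big(q\log n+\sqrt{qkh}\,\log^3n\big).$$

*(ii) Suppose that $q=1$. Let $x\in W$ be a unit vector orthogonal to $V$, and let $\delta=|\langle x,\mu\rangle|$. If $\delta\ge C\Lambda/\sqrt L$, then $\Delta\ge c\,\delta\sqrt L$. Whatever the value of $\delta$, every LAD fit $\hat\mu$ of the full model satisfies $|\langle x,\hat\mu-\mu\rangle|\le C\Lambda/\sqrt L$.*

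**Proof:** Take $K$ from Proposition 2. On the event of that proposition, a minimizer $v^*$ of $\ell$ over $K$ is an interior point. By convexity it minimizes $\ell$ over $W$.

(i) Since $\mu\in V$, we have $\Delta=d_V(\varepsilon)-d_K(\varepsilon)$ on that event. Let $\Pi$ be the projection onto $U=W\cap V^\perp$. Cover the ball of radius $r$ in $U$ by at most $(1+2r\sqrt n)^q\le n^{2q}$ balls of radius $n^{-1/2}$, with centres $z$. Put

$$A_z=\{v\in K:\|\Pi v-z\|\le n^{-1/2}\},\qquad S=\{v\in K:\|\Pi v\|\le n^{-1/2}\}.$$

The sets $A_z$ cover $K$, and $(A_z-A_z)/2\subset S$.

Let $b=C_3(qL+L\sqrt{qQ})$. For each nonempty $A_z$, Proposition 1(a) with $a=m+b$ gives

$$\Pr\big(d_{A_z}(\varepsilon)<d_S(\varepsilon)-b\big)\le C\exp\Big\{-c\min\Big(b,\frac{b^2}{QL}\Big)\Big\}\le n^{-5q},$$

if $C_3$ is large. So $d_K(\varepsilon)\ge d_S(\varepsilon)-b$ outside an event of probability $n^{-3}$.

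For $v\in S$ we have $v-\Pi v\in V$ and $\|\Pi v\|_1\le1$. Hence $d_V\le d_S+1$, and $\Delta\le b+1$. Since $L\sqrt Q=\sqrt{C_2}\,\Lambda$, this is the stated bound.

(ii) Let $\delta_0=C_4\Lambda/\sqrt L$, $A_\pm=\{v\in K:\pm\langle x,v\rangle\ge\delta_0\}$ and $S=K$. If $A_\pm$ are nonempty and $C_4$ is large, Proposition 1(b) gives

$$m\ge cC_4^2\Lambda^2/L\ge\max(QL,2\Lambda).$$

Also $m\ge cC_4^2L$. By Proposition 1(a), outside an event of probability $n^{-3}$ we have $\ell\ge\ell(v^*)+\Lambda$ on $A_+\cup A_-$.

It follows that $\ell\ge\ell(v^*)+c\Lambda$ on the boundary of $K'=\{v\in K:|\langle x,v\rangle|\le\delta_0\}$, and that $v^*$ is interior to $K'$. By convexity, every minimizer of $\ell$ over $W$ lies in $K'$. This proves the claim about $\hat\mu$.

Now let $\delta\ge2\delta_0$ and $v\in V-\mu$, so that $|\langle x,v\rangle|=\delta$. The segment from $v^*$ to $v$ meets the boundary of $K'$ at a point $v^*+\theta(v-v^*)$ with $\theta(\delta-\delta_0)\le2\delta_0$. By convexity,

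$$\ell(v)-\ell(v^*)\ge\frac{c\Lambda}\theta\ge\frac{c\Lambda\delta}{4\delta_0}=\frac{c}{4C_4}\,\delta\sqrt L .$$

The minimum of the left side over $V-\mu$ is $\Delta$. □

### 2.1. Designs of arbitrary leverage

When $k$ is proportional to $n$, Condition 2 fails. There is then no factor $h$ to be gained, and a short argument suffices for errors with finite variance.

**Proposition 3.** *Let the errors be independent and symmetric, and let $n\ge5$. For every design and every $V\subset W$ of codimension $q\ge1$ with $\mu\in V$,*

$$\Pr\big(\Delta>8\|\varepsilon\|\sqrt{q\log n}\big)\le n^{-3q}.$$

**Proof:** Condition on $|\varepsilon_1|,\dots,|\varepsilon_n|$, and assume $\varepsilon\ne0$. For $z\in U=W\cap V^\perp$, put $D(z)=d_V(\varepsilon-z)-d_V(\varepsilon)$. Its conditional mean is convex, even and zero at the origin, and so is nonnegative. Changing the sign of $\varepsilon_i$ changes $D(z)$ by at most $4|\varepsilon_i|$. The bounded differences inequality gives

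$$\Pr\big(D(z)<-\|\varepsilon\|\sqrt{40qL}\big)\le n^{-5q}.$$

An LAD fit to $\varepsilon$ has Euclidean norm at most $2\|\varepsilon\|_1\le2\sqrt n\|\varepsilon\|$. So $\Delta$ is the maximum of $-D$ over the ball of this radius in $U$. That ball has a $\|\varepsilon\|/\sqrt n$-net of size at most $(1+4n)^q\le n^{2q}$, and $D$ is $\sqrt n$-Lipschitz. A union bound over the net completes the proof. □

## 3. Performance in replicated factorial designs

Let $k$ be a power of two, and let $H_k$ be the Sylvester–Hadamard matrix, whose first column consists of ones. Form $X$ by repeating each row $T$ times. This is the full two-level factorial design with all interactions and $T$ replicates. It has

$$n=kT,\qquad X'X=nI,\qquad h=1/T=k/n.$$

Condition 2 holds when $T\ge L^5$.

For any design, let $\Delta_j$ be the statistic for omitting column $j$, and put

$$\delta_j=|\beta_j|\big/\sqrt{\{(X'X)^{-1}\}_{jj}}.$$

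This is the quantity $\delta$ of Theorem 1(ii). From now on, constants may depend on $f$.

**Theorem 2. (Sharpness)** *Consider the factorial design under Condition 1, with $k\to\infty$ and any sequence $T=T_k$.*

*(i) Let $T$ be odd. If $\beta_j=0$, then $\Pr(\Delta_j\le u\sqrt{kh})\le Cu+o(1)$, uniformly in $j$ and $u>0$. For any fixed set of at least $k/2$ columns with zero coefficients, the largest of their statistics exceeds $c\sqrt{kh\log k}$ with probability tending to one.*

*(ii) Let $T$ be odd and let $q\le k/2$ be a power of two. There are $q$ nonconstant columns such that, if their coefficients are zero, omitting them gives $\Delta\ge c\sqrt{qkh}$ with probability at least $c$.*

*(iii) Let $T$ be even, let the errors be standard normal, and let $kh\to\infty$. If $\delta_j\le\sqrt{kh}/50$, then $\Pr(\Delta_j=0)\to1$.*

**Proof:** The full model fits a free value $\theta_i$ in each cell $i=1,\dots,k$. Let $M_i$ be the median of the errors in cell $i$. These medians are i.i.d. and symmetric.

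For odd $T$, moving $\theta_i$ a distance $d$ from the cell median of $y$ raises the loss by at least $d$. Suppose the omitted columns have zero coefficients. Let $w$ be in the span of the corresponding columns of $H_k$, with $\|w\|_\infty\le1$. Then $w$ is orthogonal to the vector of true cell centres and to every reduced fit. Therefore

$$\Delta\ge|\langle w,M\rangle|. \tag{3.1}$$

There are constants $0<a<b$ such that $\Pr(a\le\sqrt T|M_i|\le b)\ge0.9$ for all odd $T$. This follows from the asymptotic normality of the median and the continuity of its distribution for each $T$.

(i) By (3.1), $\Delta_j\ge|\sum_i(H_k)_{ij}M_i|$. Let $\mathcal J$ be the set of cells with $a\le\sqrt T|M_i|\le b$. With probability tending to one, $|\mathcal J|\ge3k/4$. Condition on all $|M_i|$ and on the signs outside $\mathcal J$.

A sum of $N$ numbers of size at least $d$, with independent random signs, falls in a given interval of length $d$ with probability at most $C/\sqrt N$ (Erdős, 1945). Taking $d=a/\sqrt T$ proves the first claim.

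For the second claim, symmetry and convexity show that dropping the terms outside $\mathcal J$ cannot increase the expected maximum of the absolute sums. Two columns of $H_k$ differ in $k/2$ cells, hence in at least $k/4$ cells of $\mathcal J$. The vectors $((H_k)_{ij}|M_i|)_{i\in\mathcal J}$ are thus at mutual distances at least $a\sqrt{k/T}$, with entries bounded by $b/\sqrt T$.

For $N$ vectors at mutual distances at least $d$ and with entries bounded by $e$, the expected maximum of their randomly signed sums is at least $c\min(d\sqrt{\log N},d^2/e)$ (Talagrand, 2014, Section 5.3). So the conditional mean of our maximum is at least $c\sqrt{kh\log k}$. Its conditional variance is at most $b^2kh$, by the Efron–Stein inequality. Chebyshev's inequality proves the claim.

(ii) Write $H_k=H_{k/q}\otimes H_q$ and index the cells by pairs $(i,l)$. Let $u$ be a nonconstant column of $H_{k/q}$, and omit the $q$ columns of $u\otimes H_q$. Their span contains $u\otimes s$ for every sign vector $s$. By (3.1),

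$$\Delta\ge\sum_{l=1}^q\Big|\sum_{i=1}^{k/q}u_iM_{i,l}\Big| .$$

With probability at least $0.8$, at least half the terms of a given inner sum have size at least $a/\sqrt T$. The Paley–Zygmund inequality for the signs then shows that its absolute value exceeds $c\sqrt{kh/q}$ with probability at least $0.8\cdot3/16=0.15$. Hence a fraction at least $0.075$ of the inner sums do so, with probability at least $0.075$.

(iii) For even $T$, the loss in cell $i$ is minimized on the whole interval between the two middle observations. Let $\rho_i$ be half its length, and take $M_i$ to be the midpoint of the two middle errors. Then $\Delta_j=0$ whenever

$$\Big|k\beta_j+\sum_i(H_k)_{ij}M_i\Big|\le\sum_i\rho_i .$$

Since $f\le1$, comparison with uniform spacings gives $\Pr\{2\rho_i\ge0.1/T\}\ge(1-0.1/T)^T\ge0.9$. So the right side exceeds $kh/25$ with probability tending to one. On the left, $k|\beta_j|=\delta_j\sqrt{kh}\le kh/50$. The random sum is $O_p(\sqrt{kh})=o_p(kh)$, because a normal sample median has variance $O(1/T)$. □

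## 4. Kick-off algorithm for model selection

The kick-off method based on (1.2) retains predictor $j$ exactly when

$$\frac2{\hat\tau}\Big(1-\frac1n\Big)\Delta_j>\lambda_n. \tag{4.1}$$

An intercept, if present, is always retained. The optimal model consists of that intercept and the predictors with $\beta_j\neq0$. The design, $k$ and $\beta$ may vary with $n$, and no sparsity is assumed.

**Condition 3.** *There are constants $0<\tau_1\le\tau_2<\infty$ such that $\Pr(\tau_1\le\hat\tau\le\tau_2)\to1$.*

The true $\tau$, or any fixed positive number, may be used for $\hat\tau$. Constants below may also depend on $\tau_1$ and $\tau_2$.

**Corollary 1. (Consistency)** *Assume Conditions 1–3. If*

$$\lambda_n\ge C\big(\log n+\sqrt{kh}\,\log^3n\big)\quad\text{and}\quad\delta_j\ge\frac{C\lambda_n}{\sqrt{\log n}}\ \text{ for every relevant predictor},$$

*then the kick-off method selects the optimal model with probability tending to one.*

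*Conversely, consider the factorial design with odd $T$, $k\to\infty$ and at least $k/2$ irrelevant predictors. If $\lambda_n\le c\sqrt{kh\log k}$, the probability of selecting the optimal model tends to zero. If $\lambda_n=o(\sqrt{kh})$, the fraction of irrelevant predictors retained tends to one in probability. These two statements do not need Condition 2.*

**Proof:** On the event in Condition 3, the threshold for $\Delta_j$ in (4.1) lies between $\tau_1\lambda_n/2$ and $\tau_2\lambda_n$. Apply Theorem 1 with $q=1$ to each column. The total failure probability is at most $k/n^2\le1/n$. For large $C$, part (i) puts every irrelevant predictor below the threshold, and part (ii) puts every relevant predictor above it. The converse statements follow from Theorem 2(i) and Markov's inequality. □

Three cases are worth recording.

- Since $k\le nh$, Condition 2 implies $\Lambda\le L+\sqrt n/L^2$. The penalties $\lambda_n=\sqrt n$ and $\sqrt n+2$ of Shende and Kashid (2019) are therefore consistent on every design in the class, provided the relevant predictors have $\delta_j\ge C\sqrt{n/\log n}$.
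- Let $k\asymp n^\alpha$ with $1/2<\alpha<1$, let $h\asymp k/n$, and let $\lambda_n=n^\gamma$. Under the signal condition, the method is consistent on all such designs if and only if $\gamma>\alpha-1/2$.
- At the smallest penalty allowed by Corollary 1, the signal condition asks for $1+\sqrt{kh}$ standard errors, up to logarithms. By Theorem 2(iii), no positive penalty guarantees detection at $\sqrt{kh}/50$ standard errors when $kh\to\infty$.

For proportional dimension, the logarithmic gap disappears.

**Corollary 2.** *Assume Conditions 1 and 3 and $E\varepsilon_1^2<\infty$, and let $\lambda_n\ge C\sqrt{n\log n}$. For every sequence of designs, with probability tending to one, the kick-off method retains no irrelevant predictor, and the optimal model has smaller $CR_p$ than every model that strictly contains it. On the other hand, there are orthogonal designs with $k/n=1/3$ for which every $\lambda_n\le c\sqrt{n\log n}$ makes the kick-off method retain an irrelevant predictor with probability tending to one.*

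**Proof:** With probability tending to one, $\|\varepsilon\|^2\le2nE\varepsilon_1^2$. Proposition 3 with $q=1$ and a union bound give the first claim.

At most $n^q$ models add $q$ predictors to the optimal one. Apply Proposition 3 with each of them as $W$ and the optimal model as $V$. Outside an event of probability $\sum_{q\ge1}n^{-2q}+o(1)$, each reduces the loss by at most a constant multiple of $\sqrt{qnL}$. The factor $1-(k-p)/n$ in (1.2) increases with $p$ and is at most one. So the first term of $CR_p$ falls by at most $2/\tau_1$ times this reduction, which is less than $q\lambda_n$ for large $C$.

The last claim is the converse in Corollary 1 with $T=3$. □

## 5. Discussion

With normal errors, a logarithmic penalty protects least squares kick-off selection on every design. LAD behaves differently. Under Conditions 1 and 2 its worst-case null statistic has order $1+\sqrt{kh}$ up to logarithms, and the worst case is attained by an orthogonal, balanced design. In that design, when $kh$ is large, an odd number of replicates inflates the statistic and an even number can make it vanish.

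Symmetry cannot be removed. In the factorial design with odd $T$, let the omitted column be the constant one. Then (3.1) gives $\Delta\ge|\sum_iM_i|$. A smooth, light-tailed density with median zero and $f'(0)\ne0$ gives the cell medians a bias of order $1/T$. For large $T$ and $kh$, the statistic is then at least of order $kh$.

Some leverage condition is also needed if the tails are unrestricted. Suppose the errors put mass $1/4$ beyond each of $\pm B$, and take an odd $T\le(\log k)/2$. With probability tending to one, some cell has all its errors above $B$. By (3.1) and symmetry, a null $\Delta_j$ is then at least $B$ with probability at least $1/2-o(1)$, and $B$ can be increased without changing $f_0$. So Condition 2 cannot be weakened beyond the order $1/\log n$.

The powers of $\log n$ in Theorem 1 are not claimed to be optimal. For all-subsets search we have proved only Corollary 2, and we have no result for the paths of the sequential and stepwise algorithms. We have also not verified Condition 3 for residual-based estimators of $\tau$ when $k$ is large.

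## References

Arellano M, Higgins A, and Weidner M (2026). Quantile methods in large panels with fixed effects, arXiv:2610.38665.

Bai Z, Choi KP, Fujikoshi Y, and Hu J (2023). KOO approach for scalable variable selection problem in large-dimensional regression, arXiv:2303.17230.

Boucheron S and Massart P (2011). A high-dimensional Wilks phenomenon, *Probability Theory and Related Fields*, **150**, 405–433.

Chardon H, Pathak R, and Zhivotovskiy N (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression, arXiv:2608.02507.

Chatterjee S (2014). *Superconcentration and Related Topics*, Springer, Cham.

Chiang HD and Wu WB (2026). Bias correction and inference for panel quantile regression, arXiv:2610.36443.

Cirel'son BS, Ibragimov IA, and Sudakov VN (1976). Norms of Gaussian sample functions, *Lecture Notes in Mathematics*, **550**, 20–41.

Erdős P (1945). On a lemma of Littlewood and Offord, *Bulletin of the American Mathematical Society*, **51**, 898–902.

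He X and Shao QM (2000). On parameters of increasing dimensions, *Journal of Multivariate Analysis*, **73**, 120–135.

Huber PJ (1973). Robust regression: asymptotics, conjectures and Monte Carlo, *The Annals of Statistics*, **1**, 799–821.

Koenker R and Bassett G (1982). Tests of linear hypotheses and $l_1$ estimation, *Econometrica*, **50**, 1577–1583.

Ledoux M and Talagrand M (1991). *Probability in Banach Spaces*, Springer, Berlin.

Lee ER, Noh H, and Park BU (2014). Model selection via Bayesian information criterion for quantile regression models, *Journal of the American Statistical Association*, **109**, 216–229.

Lei L, Bickel PJ, and El Karoui N (2018). Asymptotics for high dimensional regression M-estimates: fixed design results, *Probability Theory and Related Fields*, **172**, 983–1079.

Mammen E (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap, *The Annals of Statistics*, **17**, 382–400.

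Rao CR and Wu Y (1989). A strongly consistent procedure for model selection in a regression problem, *Biometrika*, **76**, 369–374.

Shende KS and Kashid DN (2019). Least absolute deviation estimator based consistent model selection in regression, *Communications for Statistical Applications and Methods*, **26**, 273–293.

Sur P, Chen Y, and Candès EJ (2019). The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square, *Probability Theory and Related Fields*, **175**, 487–558.

Talagrand M (2014). *Upper and Lower Bounds for Stochastic Processes*, Springer, Heidelberg.

Welsh AH (1989). On M-processes and M-estimation, *The Annals of Statistics*, **17**, 337–361.
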